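\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{prp}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{ex}{Example}
\def\E{\mathbf{E}}
\def\Pb{\mathbf{P}}
\def\R{\mathbb{R}}
\def\eps{\varepsilon}
\def\Jlin{J_{\mathrm{lin}}}
\def\QED{~\rule[-1pt]{6pt}{6pt}\par\medskip}
\newenvironment{pf}{{\bf Proof.\ }}{\hfill\QED}

\title{\LARGE\bf Gaussian Team Decision Problems with Countably Many Players: Sharp Limits of Linear Optimality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
This paper studies how far the optimality of linear decisions extends to static Gaussian teams with countably many players. We consider a team that must reproduce a signal $\theta$ as the sum of its decisions, at a quadratic effort cost, when player $i$ measures $\theta+a_iw+\sigma v_i$ and $|a_i|\to\infty$. The best linear cost is positive exactly when $\sum a_i^{-2}<\infty$. We show that no decision beats this cost if the number of gains $|a_i|$ per octave is bounded, and that otherwise nonlinear decisions make the cost arbitrarily small. These decisions are bounded and smooth, and almost surely only finitely many players act. We also consider general Gaussian teams whose cost operator is bounded and positive definite, but not necessarily coercive. Decisions with $\E\|u\|<\infty$ never beat the best linear cost, while for every $0<p<1$ there are teams in which a decision with $\E\|u\|^p<\infty$ beats it by any prescribed factor. Hence the infinite-player theorem of Gattami (2015) fails for non-coercive costs, and the first moment is the lowest that restores the linear value. Finally, we give consequences for weighted efforts, power constraints, and chance constraints.
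\end{abstract}

\section{Introduction}
We study static team problems with a Gaussian state of nature, a convex quadratic cost, and countably many players. Such teams arise when decisions are indexed by an unbounded network or an infinite time horizon. For finitely many players, Radner \cite{radner} proved that linear decisions are optimal. His conditions for a stationary decision to be optimal were relaxed in \cite{krainak}, and linear optimality was carried over to partially nested dynamic teams in \cite{hochu}. The classical way to lose linearity is signaling \cite{wits}, which cannot occur in a static team. For countably many players and an average cost, conditions for linear optimality were given in \cite{mahajan}. In \cite{sanjari}, optimal decisions of infinite teams were obtained as limits from finite teams, under uniform integrability and uniform convergence conditions.

The closest work is that of Gattami \cite{gattami}. Its Theorem 1 asserts that Radner's conclusion holds for countably many players if the state and the noise have finite energy and the cost operator $Q$ is bounded, self-adjoint, and positive definite. A remark after its Theorem 2 extends this to quadratic constraints. No moment condition is placed on the decisions. If positive definite is read as \emph{coercive}, meaning $Q\succeq cI$ with $c>0$, then Theorem 1 of \cite{gattami} is correct. Its proof, however, appeals only to the fact that $Q$ defines an inner product. This suggests that strict convexity should be enough, as it is for finite teams. The following example shows that it is not.

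\begin{ex}\label{ex}
Let $\theta,w,v_1,v_2,\dots$ be independent standard Gaussian variables. Player $i$ measures $y_i=\theta+iw+v_i$ and decides $u_i=\mu_i(y_i)$. The cost is
$$
\E\Big(\theta-\sum_i u_i\Big)^2+\sum_i\E u_i^2 .
$$
If only the first $N$ players act, the optimal decision is linear. As $N\to\infty$, its cost decreases to
$$
\Big(1+\sum_{i\ge1}\frac1{i^2+3}\Big)^{-1}\approx0.575,
$$
and no linear decision of the infinite team does better. Nevertheless, nonlinear decisions make the cost \emph{arbitrarily small}, although almost surely only finitely many players act. The same happens if the gain $i$ in front of $w$ is replaced by $2^{\sqrt i}$. If it is replaced by $2^i$, nonlinear decisions gain nothing.
\end{ex}

In this paper, we determine three exact boundaries of this phenomenon.
\begin{enumerate}
\item \emph{Information.} For the cost in Example \ref{ex} and measurements $\theta+a_iw+\sigma v_i$ with $|a_i|\to\infty$, the optimal cost is the linear one if the number of gains $|a_i|$ per octave is bounded, and is zero otherwise (Theorem \ref{dich}).
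\item \emph{Moments.} For bounded positive definite $Q$ and any Gaussian measurements, decisions with $\E\|u\|<\infty$ do not beat the best linear cost (Corollary \ref{first}). For no $p<1$ is this true with $\E\|u\|^p<\infty$, even up to a constant factor (Theorem \ref{sharp}).
\item \emph{Cost.} If the effort term in Example \ref{ex} is $\sum r_i\E u_i^2$, then the optimal and linear costs agree under all Gaussian measurements if and only if $\sum1/r_i<\infty$ (Theorem \ref{weights}).
\end{enumerate}
The results cited above give sufficient conditions. We know of no earlier example of a gap in the setting of \cite[Theorem 1]{gattami}.

The construction borrows two classical ideas. One is the doubling strategy, a martingale that loses its mean in the limit, familiar from stochastic integration and finance \cite{dudley,harrison}. The other is the use of products of rapidly oscillating factors, as in Riesz products \cite{zygmund}. The almost orthogonality argument for sparse gains is also in the spirit of lacunary series \cite{zygmund}. The new point is that players who act simultaneously, and never see each other's decisions, can carry out a doubling strategy with arbitrarily small total effort.

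\section{Notation}
We use the symbols listed below.\\

\begin{tabular}{ll}
$\E$, $\Pb$ & Expectation and probability.\\
$\ell_2$ & The square summable real sequences.\\
$\langle\cdot,\cdot\rangle$, $\|\cdot\|$ & Inner product and norm of a Hilbert space.\\
$A^*$ & The transpose or adjoint of $A$.\\
$\|X\|_2$ & $(\E\|X\|^2)^{1/2}$ for a random vector $X$.\\
$\|F\|_\infty$ & $\sup_y|F(y)|$ for a function $F$.\\
$C_b^\infty$ & Bounded functions on $\R$ with bounded derivatives of all orders.\\
$|I|$ & The number of elements of a set $I$.\\
$\psi_k$ & The Hermite polynomials, orthonormal for $\mathcal N(0,1)$.
\end{tabular}\\

A \emph{decision} is a sequence $u_i=\mu_i(y_i)$ with each $\mu_i$ measurable. It is \emph{linear} if every $\mu_i$ is linear, and \emph{finite linear} if in addition only finitely many $\mu_i$ are nonzero. An operator $Q$ is \emph{positive definite} if $u^*Qu>0$ for $u\ne0$. All Gaussian variables have zero mean.

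\section{Gaussian Teams with Integrable Decisions}
This section recalls Radner's result and extends it to infinite teams under a first moment condition. The problem of \cite[Theorem 1]{gattami} is
\begin{equation}\label{static}
\begin{aligned}
\inf_\mu\ \ &\E\{(u-Lx)^*Q(u-Lx)\}\\
\text{subject to }\ &y_i=C_ix+v_i,\quad u_i=\mu_i(y_i)\quad\text{for all }i.
\end{aligned}
\end{equation}
Here $x$ and $v$ are independent Gaussian vectors with $\E\|x\|^2,\E\|v\|^2<\infty$, each $y_i$ and $u_i$ is finite dimensional, the operators $L$, $C_i$, $Q$ are bounded, and $Q$ is self-adjoint and positive definite. We require $u\in\ell_2$ almost surely, so that the cost is defined.

\begin{prp}[Radner]
If the number of players is finite, problem (\ref{static}) has an almost surely unique optimal decision, and this decision is linear.
\end{prp}
\begin{pf}
This is proved in \cite{radner}.
\end{pf}

A slightly more general formulation also covers constraints. Let $H$ be a separable real Hilbert space, let $z$ be an $H$-valued vector that is jointly Gaussian with $y_1,y_2,\dots$, and let $B_i$ be a linear map from the decision space of player $i$ to $H$. The \emph{output} of a decision is the limit $S$ of
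$$
S_n=\sum_{i\le n}B_iu_i .
$$
Costs and constraints have the form $\E\|T(S-z)\|^2$, with $T$ a bounded operator on $H$. Finitely many forms of the type (\ref{static}) are covered by taking $H$ to be a direct sum.

Let $\mathcal G$ be the closed linear span in $L^2$ of the coordinates of $z,y_1,y_2,\dots$. Let $\mathcal G_H$ be the space of square integrable $H$-valued vectors whose coordinates lie in $\mathcal G$, and let $\Pi$ be the orthogonal projection onto $\mathcal G_H$. Finally, let $\mathcal L\subseteq\mathcal G_H$ be the closure of the outputs of finite linear decisions.

\begin{thm}\label{integrable}
Suppose that a decision satisfies $\E\|S\|^2<\infty$, $\E\|S_n\|<\infty$ for all $n$, and $\E\|S_n-S\|\to0$. Then $\Pi S\in\mathcal L$. Consequently, there are finite linear decisions whose outputs $S^{(k)}$ satisfy
$$
\lim_{k\to\infty}\E\|T(S^{(k)}-z)\|^2\le\E\|T(S-z)\|^2
$$
for all bounded operators $T$ simultaneously.
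\end{thm}
\begin{pf}
Let $W\in\mathcal G_H$ be orthogonal to $\mathcal L$. We must show that $\E\langle W,S\rangle=0$. Since $S_n$ converges only in $L^1$, we replace $W$ by a bounded vector that is still orthogonal to every player's contribution.

By Proposition \ref{facts}(ii) in the Appendix, $W=\sum_k\sqrt{\lambda_k}\,\zeta_ke_k$, where the $e_k$ are orthonormal, the $\zeta_k\in\mathcal G$ are independent standard Gaussian variables, and $\sum\lambda_k<\infty$. Put $\Sigma=\sum_k\lambda_ke_ke_k^*$. For $\eps>0$, let $\Pb_\eps$ be the probability measure with density proportional to $e^{-\eps\|W\|^2/2}$, and let $\E_\eps$ be its expectation. The density is bounded, so convergence in $L^2(\Pb)$ implies convergence in $L^2(\Pb_\eps)$.

Under $\Pb_\eps$, the $\zeta_k$ are independent Gaussian variables with variances $(1+\eps\lambda_k)^{-1}$. The elements of $\mathcal G$ orthogonal to all $\zeta_k$ keep their joint law and remain independent of the $\zeta_k$. Hence $\mathcal G$ is still jointly Gaussian, and
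$$
\E_\eps\{(1+\eps\lambda_k)\zeta_kY\}=\E\{\zeta_kY\}\qquad\text{for all }Y\in\mathcal G .
$$
If $b$ lies in the range of $B_i$ and $Y$ is a coordinate of $y_i$, then $Yb\in\mathcal L$, and so
$$
\E_\eps\{\langle(I+\eps\Sigma)W,b\rangle Y\}=\E\{\langle W,b\rangle Y\}=0 .
$$
Thus, under $\Pb_\eps$, the variable $\langle(I+\eps\Sigma)W,b\rangle$ has zero mean and is independent of $y_i$. The coordinates of $B_iu_i$ in an orthonormal basis of the range of $B_i$ are integrable functions of $y_i$. It follows that
$$
W_\eps=e^{-\eps\|W\|^2/2}(I+\eps\Sigma)W
$$
satisfies $\E\langle W_\eps,B_iu_i\rangle=0$ for every $i$. Since $W_\eps$ is bounded and $S_n\to S$ in $L^1$, we get $\E\langle W_\eps,S\rangle=0$. By dominated convergence, $W_\eps\to W$ in $L^2$ as $\eps\to0$. Hence $\E\langle W,S\rangle=0$, which proves that $\Pi S\in\mathcal L$.

The space $\mathcal G_H$ is invariant under $T$ and $T^*$, so $\Pi$ commutes with $T$. Since $\Pi z=z$,
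$$
\|T(\Pi S-z)\|_2=\|\Pi T(S-z)\|_2\le\|T(S-z)\|_2 .
$$
It remains to choose $S^{(k)}\to\Pi S$ in $L^2$.
\end{pf}

\begin{cor}\label{first}
In problem (\ref{static}), every decision with $\E\|u\|<\infty$ costs at least the infimum over finite linear decisions.
\end{cor}
\begin{pf}
Assume that the cost is finite. Take $H=\ell_2$, $z=Q^{1/2}Lx$, and $S=Q^{1/2}u$, with $B_i$ the $i$th block column of $Q^{1/2}$. Then $\E\|S\|^2<\infty$, $S_n\to S$ almost surely, and $\|S_n\|\le\|Q^{1/2}\|\,\|u\|$. By dominated convergence, Theorem \ref{integrable} applies.
\end{pf}

{\bf Remark:} If $Q$ is coercive, a finite cost implies $\E\|u\|^2<\infty$, and the moment condition is automatic.

\section{Team Decision Problems with Common Interference}
Let $\theta,w,v_1,v_2,\dots$ be independent standard Gaussian variables. Fix $\sigma\ge0$ and nonzero gains $a_i$ with $|a_i|\to\infty$, and consider
\begin{equation}\label{fusion}
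\begin{aligned}
\inf_\mu\ \ &J(\mu)=\E\Big(\theta-\sum_{i\ge1}u_i\Big)^2+\sum_{i\ge1}\E u_i^2\\
\text{subject to }\ &y_i=\theta+a_iw+\sigma v_i,\quad u_i=\mu_i(y_i)\quad\text{for all }i\ge1.
\end{aligned}
\end{equation}
A decision is \emph{admissible} if $\sum u_i$ converges in probability. Let $J_\star$ be the infimum over admissible decisions, and $\Jlin$ the infimum over admissible linear decisions. We call the gains \emph{lacunary} if
$$
D=\sup_{R>0}\big|\{i:R\le|a_i|<2R\}\big|<\infty .
$$
Introduce
$$
d_i=1+2\sigma^2+a_i^2,\qquad\kappa=\sum_i\frac1{d_i}\in(0,\infty].
$$

\begin{thm}\label{dich}
For problem (\ref{fusion}), the following statements hold.
\begin{itemize}
\item[(i)] $\Jlin=1/(1+\kappa)$, and finite linear decisions approach this value.
\item[(ii)] If the gains are lacunary, then $J_\star=\Jlin>0$.
\item[(iii)] If the gains are not lacunary, then $J_\star=0$.
\end{itemize}
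In particular, $J_\star<\Jlin$ if and only if $\sum a_i^{-2}<\infty$ and the gains are not lacunary.
\end{thm}
\begin{pf}
(i) If $u_i=k_iy_i$ is admissible, then $\sum u_i$ converges in $L^2$ by Proposition \ref{facts}(i). Hence
\begin{equation}\label{lincost}
J=\Big(1-\sum k_i\Big)^2+\Big(\sum a_ik_i\Big)^2+\sum d_ik_i^2 .
\end{equation}
The Cauchy--Schwarz inequality, applied to $1=(1-\sum k_i)+\sum k_i$, gives
\begin{equation}\label{cs}
\Big(1-\sum k_i\Big)^2+\sum d_ik_i^2\ge\frac1{1+\kappa}.
\end{equation}
Conversely, let $\kappa_n=\sum_{i\le n}1/d_i$ and $k_i=1/(d_i(1+\kappa_n))$ for $i\le n$. With these players alone, the first and last terms of (\ref{lincost}) add up to $1/(1+\kappa_n)$. Put $s=\sum_{i\le n}a_ik_i$, and let $k_i=-s/(ma_i)$ for $n<i\le n+m$ and $k_i=0$ afterwards. This removes the middle term. Since $|a_i|\to\infty$, the change in the other two terms tends to zero as $m\to\infty$. Letting $n\to\infty$ proves (i).

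(ii) Lacunary gains have $\kappa<\infty$, so $\Jlin>0$. Take an admissible decision with finite cost, and let $S=\sum u_i$. Put
$$
u_i'=u_i-\E\{u_i\mid w\}.
$$
We first show that $\sum u_i'$ converges in $L^2$. Let $\beta_i=(1+\sigma^2+a_i^2)^{-1/2}$ and $\alpha_i=a_i\beta_i$. Then $\beta_iy_i$ has unit variance and $\alpha_i^2+\beta_i^2\le1$. Expand $u_i=\sum_kf_{ik}\psi_k(\beta_iy_i)$. For $i\ne j$, Proposition \ref{facts}(iii) gives
\begin{equation}\label{cov}
\E u_i'u_j'=\sum_{k\ge1}f_{ik}f_{jk}\big[(\alpha_i\alpha_j+\beta_i\beta_j)^k-(\alpha_i\alpha_j)^k\big].
\end{equation}
Write $A=|\alpha_i\alpha_j|$ and $B=\beta_i\beta_j$. Then $A+B\le1$ and $1-A\ge(\beta_i^2+\beta_j^2)/2$. The bracket in (\ref{cov}) has absolute value at most $(A+B)^k-A^k$, and we claim that
\begin{equation}\label{elem}
(A+B)^k-A^k\le\frac{2B}{1-A}.
\end{equation}
If $B>(1-A)/2$, the right side exceeds $1$ and there is nothing to prove. Otherwise, the left side is at most
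$$
kB(A+B)^{k-1}\le B\sum_{s=0}^{k-1}(A+B)^s\le\frac B{1-A-B}\le\frac{2B}{1-A}.
$$
The numbers $|a_i|\beta_i$ lie between two positive constants. Hence (\ref{cov}), (\ref{elem}), and the Cauchy--Schwarz inequality give a constant $C_0$ such that
$$
|\E u_i'u_j'|\le\frac{4\beta_i\beta_j}{\beta_i^2+\beta_j^2}\|u_i\|_2\|u_j\|_2
\le C_0\min\Big\{\Big|\frac{a_i}{a_j}\Big|,\Big|\frac{a_j}{a_i}\Big|\Big\}\|u_i\|_2\|u_j\|_2 .
$$
This also holds for $i=j$, since $\|u_i'\|_2\le\|u_i\|_2$. For fixed $i$, grouping the indices $j$ by octaves shows that the minima add up to at most $2D\sum_{s\ge0}2^{-s}=4D$. Using $2\|u_i\|_2\|u_j\|_2\le\E u_i^2+\E u_j^2$, we obtain
$$
\E\Big(\sum_{i\in I}u_i'\Big)^2\le4C_0D\sum_{i\in I}\E u_i^2
$$
for every finite set $I$. Thus $\sum u_i'$ converges in $L^2$ to some $S'$.

The difference $S-S'$ is square integrable and is a limit in probability of functions of $w$. It is therefore a function of $w$, and is orthogonal to $\theta$ and to all $v_i$. Let $k_i=\beta_i^2\E u_iy_i$. Since $\E\{\theta\mid y_i\}=\beta_i^2y_i$ and $\E\{v_i\mid y_i\}=\sigma\beta_i^2y_i$, we get
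$$
\E S\theta=\E S'\theta=\sum_ik_i,\qquad\E Sv_i=\E S'v_i=\sigma k_i .
$$
Bessel's inequality for the orthonormal system $\theta,v_1,v_2,\dots$ now gives
$$
\E(\theta-S)^2\ge\Big(1-\sum k_i\Big)^2+\sigma^2\sum k_i^2 .
$$
Also $\E u_i^2\ge k_i^2/\beta_i^2=(d_i-\sigma^2)k_i^2$. Adding these bounds and using (\ref{cs}) yields $J\ge\Jlin$.

(iii) This follows from Lemma \ref{rich} and Theorem \ref{construction} in the next section.
\end{pf}

\section{Construction of the Nonlinear Team Decisions}
We keep the setting of (\ref{fusion}). With $\eta_i=1/a_i$, player $i$ knows
$$
Y_i=\eta_iy_i=w+\eta_i(\theta+\sigma v_i),
$$
a small perturbation of $w$. By forming finite differences, a group of players can produce approximately $\theta F'(w)$ for a smooth function $F$. Their effort depends on the size of $F$ and not on that of $F'$, so it is small when $F$ oscillates quickly. We use this in stages. After stage $t$, the part of $\theta$ still missing is approximately $\theta g_t(w)$, where $g_t$ is large but vanishes outside a set of small probability. Almost surely, $g_t(w)$ is eventually zero.

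Fix an integer $q\ge1$ and a number $c>0$. A \emph{stencil of width $h$} is a set of $q+1$ players such that $|\eta_i|\le h$ for each of them and $|\eta_i-\eta_j|\ge ch$ for any two of them. The gains are \emph{$q$-rich} if, for some $c>0$ and every $m$, there are arbitrarily small $h$ for which $m$ disjoint stencils of width $h$ exist.

\begin{lem}\label{rich}
Gains that are not lacunary are $1$-rich. The gains $a_i=a\,i^{\alpha}$, where $a,\alpha>0$, are $q$-rich for every $q$.
\end{lem}
\begin{pf}
Suppose that the gains are not lacunary. Since $|a_i|\to\infty$, for every $m$ there are arbitrarily large $R$ such that $m$ players have $R\le|a_i|<2R$. With $h=1/R$, these players have $h/2<|\eta_i|\le h$. Pair each of them with a different player having $|\eta_j|\le h/4$. The pairs are stencils with $c=1/4$.

For $a_i=a\,i^\alpha$, take an integer $R\ge m$ and $h=1/(aR^\alpha)$. The sets $\{jR+s:1\le j\le q+1\}$, $s=1,\dots,m$, are disjoint, and $\eta_{jR+s}=h(j+s/R)^{-\alpha}$. By the mean value theorem, they are stencils with $c=\alpha(q+2)^{-\alpha-1}$.
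\end{pf}

\begin{lem}\label{diff}
Let $I$ be a union of $m$ disjoint stencils of width $h$. There are weights $\omega_i$ such that, for every $F\in C_b^\infty$, the decisions $u_i=\omega_iF(Y_i)$, $i\in I$, satisfy
\begin{align}
|u_i|&\le\frac{C\|F\|_\infty}{h|I|},\label{size}\\
\Big\|\sum_{i\in I}u_i-\theta F'(w)\Big\|_2&\le Ch^q\|F^{(q+1)}\|_\infty+\frac{C\|F\|_\infty}{h\sqrt{|I|}},\label{err}
\end{align}
where $C$ depends only on $q$, $c$, and $\sigma$.
\end{lem}
\begin{pf}
Let $P_i(\eta)=\prod_j(\eta-\eta_j)/(\eta_i-\eta_j)$, where $j$ runs over the other $q$ members of the stencil of $i$. Put $\omega_i=P_i'(0)/m$. Then
$$
|\omega_i|\le\frac{qh^{q-1}}{m(ch)^q}=\frac{q(q+1)c^{-q}}{h|I|},
$$
which gives (\ref{size}). By Lagrange interpolation,
\begin{equation}\label{lagrange}
\sum_{i\in I}\omega_iP(\eta_i)=P'(0)
\end{equation}
for every polynomial $P$ of degree at most $q$.

The $u_i$ are independent given $(\theta,w)$. Hence
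$$
\Big\|\sum_{i\in I}\big(u_i-\E\{u_i\mid\theta,w\}\big)\Big\|_2^2\le\sum_{i\in I}\E u_i^2,
$$
and (\ref{size}) gives the second term in (\ref{err}). Next let $\xi=\theta+\sigma v_1$. Since the $v_i$ have the same law,
$$
\sum_{i\in I}\E\{u_i\mid\theta,w\}-\theta F'(w)
=\E\Big\{\sum_{i\in I}\omega_iF(w+\eta_i\xi)-\xi F'(w)\ \Big|\ \theta,w\Big\}.
$$
Apply (\ref{lagrange}) to the Taylor polynomial of degree $q$ of $\eta\mapsto F(w+\eta\xi)$. The expression inside the conditional expectation then has absolute value at most
$$
h^{q+1}|\xi|^{q+1}\|F^{(q+1)}\|_\infty\sum_{i\in I}|\omega_i| .
$$
Taking its $L^2$ norm gives the first term in (\ref{err}).
\end{pf}

\begin{thm}\label{construction}
Suppose that the gains are $q$-rich, and let $\eps>0$ and $0<p<q/(q+1)$. There are functions $\mu_i\in C_b^\infty$ and numbers $\delta_i>0$ with $\sum\delta_i^2<\infty$ such that $u_i=\mu_i(y_i)$ satisfies:
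\begin{itemize}
\item[(i)] almost surely, only finitely many $u_i$ are nonzero;
\item[(ii)] $\sum_iu_i^2\le\eps^2$ for every outcome;
\item[(iii)] $\E(\theta-\sum_iu_i)^2\le\eps^2$;
\item[(iv)] $\E(\sum_iu_i^2/\delta_i^2)^{p/2}<\infty$.
\end{itemize}
\end{thm}
\begin{pf}
\emph{Constants.} Since $p(q+1)/q<1$, we can choose $b>2$ so large that
\begin{equation}\label{b}
\big(2^{1/q}(2b)^{(q+1)/q}\big)^p\cdot\frac2b<1 .
\end{equation}
Choose a smooth $1$-periodic function $\rho$ that vanishes outside $V=[0,1/b]+\mathbb Z$ and satisfies $0\le\rho\le2b$ and $\int_0^1\rho=1$. The function $\phi(s)=\int_0^s(1-\rho)$ is smooth and $1$-periodic, and $|\phi|\le1$. Let $C$ be the constant of Lemma \ref{diff}, and let $C_1=1+\|\phi^{(q+1)}\|_\infty$. For $t\ge1$, put
$$
\eps_t=2^{-t}\eps,\qquad G_t=(2b)^{t-1},\qquad
\Lambda_t=\Big(\frac{3CC_1G_t}{\eps_t}\Big)^{1/q},\qquad M_t=C\Lambda_tG_t .
$$

\emph{The stages.} We construct disjoint finite sets of players $I_t$, functions $g_t\in C_b^\infty$, and closed sets $U_t$ such that
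\begin{equation}\label{ind}
0\le g_t\le(2b)^t,\qquad g_t=0\text{ outside }U_t,\qquad\Pb(w\in U_t)\le(2/b)^t .
\end{equation}
Start with $g_0=1$ and $U_0=\R$, and suppose that stage $t-1$ is complete. First fix $m$ so large that
\begin{equation}\label{m}
M_t/\sqrt{m(q+1)}\le\eps_t/3 .
\end{equation}
Let $I_t$ be a union of $m$ disjoint stencils of a small width $h$, to be chosen below. With $\tau=\Lambda_th$, define
$$
F(y)=\tau g_{t-1}(y)\phi(y/\tau),\qquad g_t(y)=g_{t-1}(y)\rho(y/\tau),\qquad U_t=U_{t-1}\cap\tau V .
$$
The players in $I_t$ use the decisions of Lemma \ref{diff} for this $F$. All these decisions vanish outside the event
$$
\mathcal A_t=\{Y_i\in U_{t-1}\text{ for some }i\in I_t\}.
$$
The numbers $\Lambda_t$ and $|I_t|$ do not depend on $h$. We choose $h$ so small that the following five statements hold.
\begin{itemize}
\item[(a)] $I_t$ is disjoint from the earlier sets. Indeed, they contain finitely many players, each with $\eta_i\ne0$.
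\item[(b)] $\|F'-(g_{t-1}-g_t)\|_\infty\le\eps_t/3$. Indeed, this difference equals $\tau g_{t-1}'(y)\phi(y/\tau)$.
\item[(c)] $\|F^{(q+1)}\|_\infty\le C_1G_t\tau^{-q}$. Indeed, by Leibniz' rule, $\tau^qF^{(q+1)}(y)=g_{t-1}(y)\phi^{(q+1)}(y/\tau)+O(\tau)$ uniformly in $y$.
\item[(d)] $\Pb(w\in U_t)\le(2/b)^t$. Indeed, by Proposition \ref{facts}(iv), this probability tends to $\Pb(w\in U_{t-1})/b\le\frac12(2/b)^t$.
\item[(e)] $\Pb(\mathcal A_t)\le2(2/b)^{t-1}$. Indeed,
$$
\Pb(\mathcal A_t)\le\Pb\big(\mathrm{dist}(w,U_{t-1})\le\sqrt h\big)+|I_t|\,\Pb\big(|\theta+\sigma v_1|>1/\sqrt h\big),
$$
and the right side tends to $\Pb(w\in U_{t-1})$ because $U_{t-1}$ is closed.
\end{itemize}
This establishes (\ref{ind}) at stage $t$. Since $\|F\|_\infty\le\tau G_t$, inequality (\ref{size}) gives $|u_i|\le M_t/|I_t|$ for $i\in I_t$. Thus
\begin{equation}\label{power}
\sum_{i\in I_t}u_i^2\le\frac{M_t^2}{|I_t|}\mathbf 1_{\mathcal A_t}\le\eps_t^2 .
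\end{equation}
By (c), the first term in (\ref{err}) is at most $CC_1G_t\Lambda_t^{-q}=\eps_t/3$. By (\ref{m}), the second is at most $\eps_t/3$. Together with (b), this gives
\begin{equation}\label{stage}
\sum_{i\in I_t}u_i=\theta\big(g_{t-1}(w)-g_t(w)\big)+e_t,\qquad\|e_t\|_2\le\eps_t .
\end{equation}
Players that belong to no $I_t$ use $\mu_i=0$.

\emph{Verification.} By (e) and the Borel--Cantelli lemma, almost surely only finitely many $\mathcal A_t$ occur. This proves (i). Summing (\ref{power}) over $t$ proves (ii). By (\ref{ind}) and the same lemma, almost surely $g_t(w)=0$ for all large $t$. The series $\sum e_t$ converges absolutely, both almost surely and in $L^2$. Summing (\ref{stage}) over $t$ therefore gives
$$
\sum_iu_i=\theta+\sum_te_t\qquad\text{almost surely},
$$
and $\|\sum_te_t\|_2\le\eps$. This proves (iii).

Finally, put $\delta_i^2=1/(t^2|I_t|)$ for $i\in I_t$, and $\delta_i=2^{-i}$ for the remaining players. Then $\sum\delta_i^2<\infty$. By (\ref{power}), (e), and the subadditivity of $s\mapsto s^{p/2}$,
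$$
\E\Big(\sum_i\frac{u_i^2}{\delta_i^2}\Big)^{p/2}
\le\E\Big(\sum_tt^2M_t^2\mathbf 1_{\mathcal A_t}\Big)^{p/2}
\le2\sum_tt^pM_t^p(2/b)^{t-1}.
$$
The number $M_t$ is a constant times $(2^{1/q}(2b)^{(q+1)/q})^t$, so the series converges by (\ref{b}). This proves (iv).
\end{pf}

{\bf Remark:} Theorem \ref{dich} remains true if admissibility means almost sure convergence, absolute convergence, or that almost surely finitely many players act. The lower bounds use only convergence in probability, and the upper bounds use decisions of the last kind.

\section{Team Problems with a Bounded Cost Operator}
We return to problem (\ref{static}) and show that the exponent $1$ in Corollary \ref{first} cannot be lowered. In the team below, the linear optimum is attained and satisfies Radner's stationarity conditions, so the gap is not caused by a missing linear minimizer.

\begin{thm}\label{sharp}
Let $0<p<1$ and $0<\eps\le1$. There is a problem of the form (\ref{static}), with a two-dimensional state, scalar measurements and decisions, independent nondegenerate noises, and a positive definite trace class operator $Q$, such that:
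\begin{itemize}
\item[(i)] $(QLx)_i$ is independent of $y_i$ for every $i$. Among the decisions with $\E\|u\|<\infty$, which include all linear ones, $u=0$ is the unique optimum, and its cost is at least $1$.
\item[(ii)] Some decision with $\mu_i\in C_b^\infty$, almost surely finitely many nonzero entries, and $\E\|u\|^p<\infty$ has cost at most $12\eps^2$.
\end{itemize}
\end{thm}
\begin{pf}
Take $\sigma=1$, $a_i=i^2/\eps$, and $q$ with $q/(q+1)>p$. By Lemma \ref{rich}, Theorem \ref{construction} provides a decision, which we denote by $\hat u$, and numbers $\delta_i$. Replacing $\delta_i$ by $\max\{\delta_i,1/i\}$ preserves its conclusions, so assume that $\delta_i\ge1/i$.

Let $x=(\theta,w)$. Add a player $0$, who sees only a further independent standard Gaussian variable $v_0$, and rescale the other measurements:
$$
y_0=v_0,\qquad y_i=2^{-i}(\theta+a_iw+v_i)\quad(i\ge1).
$$
The rescaling changes no player's information and gives the noise finite energy. Put $\delta_0=1$, $\delta=(\delta_0,\delta_1,\dots)\in\ell_2$, and $s=\sum_{i\ge1}1/a_i<2$. Define
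$$
Q=\delta\delta^*+\mathbf{diag}(\eps^2,\delta_1^2,\delta_2^2,\dots),\qquad
(Lx)_0=\theta+sw,\qquad(Lx)_i=-\frac w{a_i\delta_i}\quad(i\ge1).
$$
Then $Q$ is positive definite and of trace class. The operator $L$ is bounded, since $1/(a_i\delta_i)\le\eps/i$. As $\delta^*Lx=\theta$, the cost is
\begin{equation}\label{boundedcost}
\E\Big(\theta-\sum_{i\ge0}\delta_iu_i\Big)^2+\eps^2\E(u_0-\theta-sw)^2+\sum_{i\ge1}\E\Big(\delta_iu_i+\frac w{a_i}\Big)^2 .
\end{equation}

(i) The variable $(QLx)_0$ is independent of $v_0$. For $i\ge1$, we have $(QLx)_i=\delta_i(\theta-w/a_i)$. This is uncorrelated with $y_i$, and hence independent of it. Thus $z=Q^{1/2}Lx$ is orthogonal to $\mathcal L$. Let $u$ have finite cost and $\E\|u\|<\infty$, and put $S=Q^{1/2}u$. As in Corollary \ref{first}, Theorem \ref{integrable} gives $\E\langle z,S\rangle=\E\langle z,\Pi S\rangle=0$. The cost of $u$ is therefore $\E\|z\|^2+\E u^*Qu$, which is minimal only when $u=0$ almost surely. By (\ref{boundedcost}), the minimum is at least $\E\theta^2=1$. A linear decision with values in $\ell_2$ is a Gaussian vector, and so has a finite first moment by Proposition \ref{facts}(ii).

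(ii) Take $u_0=0$ and $u_i=\hat u_i/\delta_i$. By Theorem \ref{construction}, almost surely finitely many entries are nonzero, and $\E\|u\|^p<\infty$. The three terms in (\ref{boundedcost}) are at most $\eps^2$, $5\eps^2$, and $2\eps^2+2\eps^2\sum i^{-4}\le6\eps^2$, respectively.
\end{pf}

{\bf Remark:} The state in \cite[Theorem 1]{gattami} is an infinite vector, which is obtained here by appending unused coordinates with summable variances. The step of its proof that fails is the exchange of the expectation with the sum over players. For the decision in (ii), every term $\E\{(QLx)_iu_i\}$ is zero. When $12\eps^2<1$, however, $\E\{\sum_i(QLx)_iu_i\}$ is positive, because $u$ costs less than the zero decision.

\section{Team Problems with Effort Weights and Quadratic Constraints}
We first allow the players to have different effort weights $r_i>0$:
\begin{equation}\label{weighted}
J_r(\mu)=\E\Big(\theta-\sum_iu_i\Big)^2+\sum_ir_i\E u_i^2 .
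\end{equation}
In the variables $\sqrt{r_i}\,u_i$, the quadratic part of this cost is always coercive, and it is bounded exactly when $\sum1/r_i<\infty$. The next result shows that, within this family, boundedness cannot be relaxed at all.

\begin{thm}\label{weights}
The infima of (\ref{weighted}) over admissible decisions and over admissible linear decisions agree for all jointly Gaussian $\theta,y_1,y_2,\dots$ if and only if $\sum_i1/r_i<\infty$.
\end{thm}
\begin{pf}
Suppose that $\sum1/r_i<\infty$. Take $H=\R\oplus\ell_2$, $z=(\theta,0)$, and $S=(\sum_iu_i,(\sqrt{r_i}\,u_i)_i)$. For a decision of finite cost, the Cauchy--Schwarz inequality gives
$$
\E\|S-S_n\|^2\le\Big(1+\sum_i\frac1{r_i}\Big)\sum_{i>n}r_i\E u_i^2\longrightarrow0,
$$
and Theorem \ref{integrable} applies.

Suppose that $\sum1/r_i=\infty$. Split the players into consecutive finite groups $\Gamma_1,\Gamma_2,\dots$ with $\nu_j=\sum_{i\in\Gamma_j}1/r_i\ge1$. Choose gains $a_j\to\infty$ that are constant on consecutive runs of lengths $1,2,3,\dots$ and so large that $\sum_j\nu_j/a_j^2\le1$. They are not lacunary. Let every member of $\Gamma_j$ measure $\theta+a_jw$, with $\theta$ and $w$ independent and standard. As in (\ref{lincost}) and (\ref{cs}), an admissible linear decision costs at least
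$$
\Big(1-\sum_ik_i\Big)^2+\sum_j\sum_{i\in\Gamma_j}r_ia_j^2k_i^2
\ge\frac1{1+\sum_j\nu_j/a_j^2}\ge\frac12 .
$$
On the other hand, let $\hat u$ be given by Theorem \ref{construction} for the gains $a_j$ and $\sigma=0$. Put $u_i=\hat u_j/(r_i\nu_j)$ for $i\in\Gamma_j$. Group $j$ then produces the sum $\hat u_j$ at the effort $\hat u_j^2/\nu_j\le\hat u_j^2$. Hence $J_r\le2\eps^2$, where $\eps>0$ is arbitrary.
\end{pf}

We end with two consequences for constrained problems. The second concerns finite teams, where linear decisions are optimal under convex quadratic constraints in expectation \cite[Theorem 2]{gattami}.

\begin{cor}\label{constraints}
Consider the team of Example \ref{ex}, and let $0<\gamma<1$.
\begin{itemize}
\item[(i)] Under the power constraint $\sum_i\E u_i^2\le\gamma$, the infimum of $J$ is zero, while every admissible linear decision has $J\ge(1-\sqrt\gamma)^2$.
\item[(ii)] Let $Z_N=(\theta-\sum_{i\le N}u_i)^2+\sum_{i\le N}u_i^2$. For some finite $N$, there is a decision with $\Pb(Z_N\le\gamma)\ge1-\gamma$. For every $N$, every linear decision has $\Pb(Z_N\le\gamma)\le e\sqrt\gamma$.
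\end{itemize}
\end{cor}
\begin{pf}
(i) The first claim follows from Theorem \ref{construction}. For a linear decision, the constraint reads $\sum(i^2+2)k_i^2\le\gamma$. Since
$$
\sum_{i\ge1}\frac1{i^2+2}<\frac13+\frac16+\int_2^\infty\frac{ds}{s^2}=1,
$$
we have $|\sum k_i|\le\sqrt\gamma$. Now use (\ref{lincost}).

(ii) Take a decision from Theorem \ref{construction} with $J\le\gamma^2/2$. By Markov's inequality, its realized cost exceeds $\gamma$ with probability at most $\gamma/2$. For large $N$, the probability that some player $i>N$ acts is also at most $\gamma/2$. This proves the first claim.

For a linear decision, $Z_N$ is the squared norm of a Gaussian vector. Hence $Z_N=\sum_k\lambda_k\zeta_k^2$ with independent standard Gaussian $\zeta_k$ and $\lambda_k\ge0$. The sum estimated in (i) shows that $\kappa<1$, so $\sum\lambda_k\ge\Jlin>1/2$. Therefore
$$
\Pb(Z_N\le\gamma)\le e\,\E e^{-Z_N/\gamma}=e\prod_k(1+2\lambda_k/\gamma)^{-1/2}
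\le e(1+1/\gamma)^{-1/2}\le e\sqrt\gamma .
$$
\end{pf}

{\bf Remark:} The substitution $u_i=2^{-i}\tilde u_i$ makes all operators in part (i) bounded. It keeps the cost positive definite in $\tilde u$, and it keeps the nonlinear decisions in $\ell_2$. Hence the extension of \cite[Theorem 2]{gattami} to $N=\infty$ also fails for non-coercive costs.

\section{Conclusions}
Strict convexity does not make linear decisions optimal in Gaussian teams with countably many players. For bounded positive definite cost operators, a finite first moment of the decisions rules out any gain from nonlinearity, and no lower moment bounds that gain. For the common interference problem (\ref{fusion}), nonlinear decisions gain either nothing or everything, depending on whether the gains are lacunary. We have not obtained a criterion for vector-valued interference, where the players' measurements can cluster around many directions. It also remains open to characterize all cost operators for which linear decisions are optimal under every Gaussian information structure. Theorem \ref{weights} answers this question for the costs (\ref{weighted}).

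\appendices
\section{Gaussian Variables and Periodic Averaging}
The following standard facts are used above.

\begin{prp}\label{facts}\hfill
\begin{itemize}
\item[(i)] A jointly Gaussian sequence of real random variables that converges in probability converges in $L^2$.
\item[(ii)] A Gaussian vector $W$ in a separable Hilbert space satisfies $\E\|W\|^2<\infty$. Let $\lambda_k$ be the nonzero eigenvalues of its covariance operator, with orthonormal eigenvectors $e_k$. Then $\sum\lambda_k<\infty$, the variables $\zeta_k=\langle W,e_k\rangle/\sqrt{\lambda_k}$ are independent standard Gaussian, and $W=\sum\sqrt{\lambda_k}\,\zeta_ke_k$ almost surely and in $L^2$.
\item[(iii)] The polynomials $\psi_k$, $k\ge0$, form an orthonormal basis of $L^2(\mathcal N(0,1))$. If $X$ and $X'$ are jointly Gaussian with unit variances and correlation $r$, then $\E\{\psi_k(X)\mid X'\}=r^k\psi_k(X')$.
\item[(iv)] If $f$ is integrable on $\R$ and $\chi$ is bounded, measurable, and $1$-periodic, then
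$$
\int_\R f(y)\chi(y/\tau)\,dy\longrightarrow\int_\R f(y)\,dy\int_0^1\chi(s)\,ds\qquad\text{as }\tau\to0 .
$$
\end{itemize}
\end{prp}
\begin{pf}
Parts (i) and (iii) can be found in \cite{janson}, and part (ii) in \cite{bogachev}. Part (iv) is immediate when $f$ is the indicator of a bounded interval, and it follows in general because step functions are dense in $L^1$.
\end{pf}

\end{document}
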